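# On Two-Hop Markov Chains Within a Logarithmic Factor of Every Reversible Chain on a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random walk with a prescribed stationary distribution is usually set up on a network by the Metropolis-Hastings (MH) algorithm, and Lee and Eun showed how to improve it locally until it is Peskun-optimal. The result can still be polynomially slower than the best reversible chain on the graph, which depends on the whole topology and on the performance metric. We show that this loss drops to a logarithmic factor, for many metrics at once, if a transition may pass through one relay node. On any connected graph with $n$ nodes and any positive target distribution, a randomized distributed algorithm with $O(\log^2 n)$ synchronous rounds builds a two-hop reversible chain with exactly that target. With high probability, its Dirichlet form is at least $\Omega(1/\log n)$ times that of *every* one-hop reversible chain with the same target. It is therefore within $O(\log n)$ of the best such chain in spectral gap, stationary hitting times, cover time, and the asymptotic variance plus stationary variance of every function. The order $\log n$ is optimal for this simultaneous guarantee, and without relays the factor can be $n-1$. Even for the spectral gap alone, no algorithm for two-hop chains achieves a polylogarithmic factor in $o(\log n/\log\log n)$ rounds.**

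## I. Introduction

**Motivation:** Graph sampling, randomized search and stochastic routing all need a random walk that has a given stationary distribution $\pi$ and explores the network quickly. The MH algorithm supplies the distribution from local information, but may be slow. Lee and Eun [1] gave distributed algorithms that turn its self-transitions into moves until no improvement in the Peskun ordering [2] remains. In their experiments the resulting chain was comparable to the fastest mixing Markov chain (FMMC) [3], which requires a global semidefinite program, and was better in hitting time and variance.

Peskun-optimality, however, only means maximality in a partial order. It does not say that a chain is close to the best one for any task. This leaves the question behind those experiments. Can a single, locally computed chain be *provably* close to the best reversible chain for all of these tasks at once?

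**Related Work:** Most of the literature optimizes one objective at a time. The FMMC can be approached by a distributed subgradient method that computes global eigenvectors [4]. Its spectral gap is related to vertex expansion by Cheeger-type inequalities [5]–[8], and a continuous-time version is studied in [9]. Olesker-Taylor and Zanetti [6] obtain relaxation time $O(\mathrm{diam}(G)^2/\varepsilon)$ from a global spanning tree by allowing an $\varepsilon$-perturbation of $\pi$. They also ask for a distributed algorithm that computes a fast mixing chain. Xi and Wang [10] show that adding transitions can reduce the variance of one specified function below what any reweighting achieves. That comparing all variances amounts to comparing Dirichlet forms is classical; see Neal and Rosenthal [11]. In that sense the MH chain is within a factor $d_{\max}$, the maximum degree, of all its competitors. We know of no earlier polylogarithmic guarantee of this kind on general graphs with a bounded number of hops per transition, even by centralized computation.

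The closest algorithmic precedent is due to Censor-Hillel, Haeupler, Kelner and Maymounkov [12]. They make rumor spreading independent of conductance by repeatedly gossiping over the edges whose endpoints have not yet heard from each other. Our algorithm also concentrates on poorly served edges, but it must produce a fixed, memoryless chain and an inequality between quadratic forms. Its analysis uses the entropy bound for random walks in the form given by Benjamini, Duminil-Copin, Kozma and Yadin [13], Indyk's Cauchy sketches [14], and multiplicative weights [15].

**Contributions:** We call a transition matrix *$\alpha$-universal* if $\alpha$ times its Dirichlet form dominates that of every one-hop $\pi$-reversible chain on the graph.

- On every connected graph, we construct a two-hop $\pi$-reversible chain that is $O(\log n)$-universal with probability at least $1-1/n$ (Theorem 1). This takes $O(\log^2 n)$ rounds, whatever the diameter, mixing time or target. Nodes must know $n$, and each message is one real number.
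- A $\log_2 n$-universal one-hop matrix always exists if it need not preserve $\pi$. It yields a $(2+o(1))\log_2 n$-universal two-hop $\pi$-reversible chain (Theorem 2).
- The value $\log_2 n$ is exact on hypercubes, and one-hop $\pi$-reversible chains cannot beat $n-1$ on stars (Theorem 3).
- Approximating just the optimal spectral gap within a polylogarithmic factor needs $\sqrt n/\mathrm{polylog}(n)$ rounds with one hop. With two hops it is impossible in $o(\log n/\log\log n)$ rounds (Theorem 4).

Our chain thus uses one more hop per transition than its competitors, and the lower bounds show that it must. The constants in Theorem 1 are large, and we make no claim about performance on small networks.

## II. Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes. Node $i$ has neighbor set $N(i)$ and degree $d_i$. The target $\pi$ is a positive probability distribution on $\mathcal N$, and $\langle f,g\rangle_\pi=\sum_i\pi_if_ig_i$. For $e=(i,j)$ we write $(\nabla_ef)^2=(f_i-f_j)^2$. Sums over $e$ count each undirected edge once.

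An *$h$-hop kernel* is a row-stochastic matrix $\mathbf K$ with $K_{ij}=0$ whenever $i$ and $j$ are at distance more than $h$. Whether or not $\mathbf K$ preserves $\pi$, its Dirichlet form is

$$\mathcal D_{\mathbf K}(f)=\frac12\sum_{i,j}\pi_iK_{ij}(f_i-f_j)^2 .$$

Let $\Omega_\pi$ be the set of one-hop kernels that are reversible with respect to $\pi$. For $\mathbf Q\in\Omega_\pi$ and $e=(i,j)$, put $q_e=\pi_iQ_{ij}$. Then

$$\mathcal D_{\mathbf Q}(f)=\sum_eq_e(\nabla_ef)^2\le 2\langle f,f\rangle_\pi,\qquad \sum_{e\ni i}q_e\le\pi_i. \tag{1}$$

The MH chain with simple random walk proposals is the member of $\Omega_\pi$ with $q_e=\min\{\pi_i/d_i,\pi_j/d_j\}$.

For a $\pi$-reversible chain $\{X_t\}$ with matrix $\mathbf P$, let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues and $\gamma(\mathbf P)=1-\lambda_2$ the spectral gap. If the chain is irreducible, its asymptotic variance is $\sigma^2(\mathbf P,f)=\lim_t t^{-1}\mathrm{Var}\big(\sum_{s=1}^tf(X_s)\big)$, and its Kemeny constant is $\sum_{k\ge2}(1-\lambda_k)^{-1}$. The hitting time of a set $A$ is $T_A=\min\{t\ge0:X_t\in A\}$.

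Computation proceeds in synchronous rounds of messages between neighbors. Node $i$ has private randomness and knows $n$, its neighbors, and $\pi_i$ up to a factor common to all nodes. Entropy $H$ and mutual information $I$ use natural logarithms.

## III. Comparing Reversible Chains: A Competitive Perspective

We compare one chain with all members of $\Omega_\pi$ simultaneously.

*Definition 1 (Universality):* A kernel $\mathbf K$ is *$\alpha$-universal* if $\mathcal D_{\mathbf Q}(f)\le\alpha\,\mathcal D_{\mathbf K}(f)$ for all $\mathbf Q\in\Omega_\pi$ and all $f:\mathcal N\to\mathbb R$. □

The competitor $\mathbf Q$ may be designed for the task at hand, with full knowledge of the graph. Standard variational formulas give the following consequences.

*Lemma 1:* Let $\mathbf P$ be $\pi$-reversible and $\alpha$-universal. Then $\mathbf P$ is irreducible, and for every irreducible $\mathbf Q\in\Omega_\pi$:

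(a) $\sigma^2(\mathbf P,f)+\mathrm{Var}_\pi(f)\le\alpha\,[\sigma^2(\mathbf Q,f)+\mathrm{Var}_\pi(f)]$ for every $f$;

(b) $1-\lambda_k(\mathbf P)\ge(1-\lambda_k(\mathbf Q))/\alpha$ for every $k$;

(c) the Kemeny constant, every commute time and every $\mathbb E_\pi\{T_A\}$ are at most $\alpha$ times their values under $\mathbf Q$;

(d) the cover time is at most $C\alpha$ times that of $\mathbf Q$, for an absolute constant $C$. □

*Proof:* Comparison with the MH chain shows that $\mathcal D_{\mathbf P}$ vanishes only on constants, so $\mathbf P$ is irreducible. With $\bar f=f-\mathbb E_\pi(f)$, the spectral formula for the variance [11] gives

$$\sigma^2(\mathbf P,f)+\mathrm{Var}_\pi(f)=2\langle\bar f,(\mathbf I-\mathbf P)^{-1}\bar f\rangle_\pi=2\sup_g\frac{\langle\bar f,g\rangle_\pi^2}{\mathcal D_{\mathbf P}(g)}, \tag{2}$$

where $g$ ranges over nonconstant functions. This proves (a). The min-max theorem gives (b), and hence the bound on the Kemeny constant.

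By [16, Ch. 3], the commute time is $\kappa(i,j)=\sup_g(g_i-g_j)^2/\mathcal D_{\mathbf P}(g)$, and for $\emptyset\ne A\ne\mathcal N$,

$$\mathbb E_\pi\{T_A\}=\sup\{1/\mathcal D_{\mathbf P}(g):\ g=1\text{ on }A,\ \mathbb E_\pi(g)=0\}.$$

This proves (c). Ding, Lee and Peres [17] showed that the cover time of a reversible chain is within absolute constants of $\gamma_2(\mathcal N,\sqrt\kappa)^2$, where $\gamma_2$ is Talagrand's functional. That functional is monotone and homogeneous in the metric, so (d) follows from (c). ■

If $\mathbf Q$ has nonnegative eigenvalues, as lazy chains do, then $\sigma^2(\mathbf Q,f)\ge\mathrm{Var}_\pi(f)$, and (a) gives $\sigma^2(\mathbf P,f)\le2\alpha\,\sigma^2(\mathbf Q,f)$.

Since $q_e\le\min\{\pi_i,\pi_j\}$ for every competitor, the MH chain is $d_{\max}$-universal. Peskun-optimality does not improve this order. On a regular graph with uniform target, the MH chain has no self-transitions, so it is Peskun-optimal and the algorithms of [1] leave it unchanged. Now take two cliques of size $n/2$ joined by a perfect matching, an example discussed in [6]. The MH chain has gap at most $4/n$. The chain that crosses the matching with probability $1/2$, and otherwise picks a uniform node of its own clique, has gap $1/2$.

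## IV. Main Results

### A. Relaying Instead of Rejecting

The MH algorithm corrects a proposal kernel by rejecting moves into nodes that receive too many proposals. We instead let such nodes forward the walk. Given a one-hop kernel $\mathbf K$, define

$$\mathbf B=\tfrac12(\mathbf I+\mathbf K),\qquad \nu_j=\sum_i\pi_iB_{ij},\qquad B^*_{ji}=\frac{\pi_iB_{ij}}{\nu_j},\qquad \mathbf P=\mathbf B\mathbf B^*. \tag{3}$$

We call $\mathbf P$ the *relay chain* of $\mathbf K$. The walk moves to a relay according to $\mathbf B$, and the relay passes it on according to $\mathbf B^*$. Only the final node counts as visited. Setting this up takes one round, in which $i$ sends $\pi_iB_{ij}$ to each neighbor $j$.

Chains of the form $\mathbf B\mathbf B^*$ are familiar from data augmentation [18]. What matters here is that this correction preserves universality.

*Lemma 2:* The relay chain is a two-hop $\pi$-reversible kernel with nonnegative eigenvalues. If $\mathbf K$ is $\alpha$-universal, then $\mathbf P$ is $(2\alpha+4\sqrt\alpha+4)$-universal. □

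*Proof:* The matrix with entries $\pi_iP_{ik}=\sum_j(\pi_iB_{ij})(\pi_kB_{kj})/\nu_j$ is symmetric and positive semidefinite. This gives the first claim.

Fix $f$ and put $\phi=\mathbf B^*f$. Consider one stationary transition $X_0\to J\to X_1$. Given the relay $J$, the values $f(X_0)$ and $f(X_1)$ are independent and identically distributed with mean $\phi_J$. Hence

$$\mathcal D_{\mathbf P}(f)=\mathbb E\{(f(X_0)-\phi_J)^2\}=\tfrac12(a^2+b^2),$$

where $a,b\ge0$ are given by

$$a^2=\sum_i\pi_i(f_i-\phi_i)^2,\qquad b^2=\sum_{i,j}\pi_iK_{ij}(f_i-\phi_j)^2.$$

The triangle inequality gives $\sqrt{2\mathcal D_{\mathbf K}(\phi)}\le a+b$. For $\mathbf Q\in\Omega_\pi$, (1) and universality then yield

$$\sqrt{\mathcal D_{\mathbf Q}(f)}\le\sqrt{\mathcal D_{\mathbf Q}(f-\phi)}+\sqrt{\mathcal D_{\mathbf Q}(\phi)}\le\sqrt2\,a+\sqrt{\alpha/2}\,(a+b).$$

By Cauchy-Schwarz, the square of the right side is at most $(\alpha+2\sqrt\alpha+2)(a^2+b^2)$. ■

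The second largest eigenvalue modulus of $\mathbf P$ is thus $\lambda_2$, so Lemma 1(b) compares $\mathbf P$ with the FMMC in the objective of [3]. It remains to find a universal one-hop kernel, with no constraint on its stationary distribution.

### B. A Distributed Algorithm for Achieving Universality

Algorithm 1 maintains a weight $y_e$ on each edge. In each phase, the nodes draw random values and average them along the weighted edges for a short time. If the two ends of an edge still disagree, its weight is doubled. The output is the average of the weighted random walks over all phases.

The averaging is done separately on *levels*, which group the edges by the ratio of weight to target mass at their endpoints. This lets us compare the weights $y$ with $\pi$ even when they are far from proportional. Set

$$\tau=\lceil2048\ln n\rceil,\qquad\rho=\lceil100\ln n\rceil .$$

---

**Algorithm 1** Diffuse and Double (at node $i$)

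Initially $y_{ij}=1$ for all $j\in N(i)$. In each phase $k=1,\dots,\rho$:

1. Put $Y_i=\sum_{j\in N(i)}y_{ij}$, and record $K_k(i,j)=y_{ij}/Y_i$ for $j\in N(i)$.
2. Send $\ell_i=\lfloor\log_2(Y_i/\pi_i)\rfloor$ to all neighbors. The level of edge $(i,j)$ is $\ell_{ij}=\min\{\ell_i,\ell_j\}$.
3. For each level $\ell$ of an incident edge, draw a fresh independent standard Cauchy variable $z_i^\ell$, and put
$$m_i^\ell=2^\ell\pi_i+2\sum_{j:\,\ell_{ij}=\ell}y_{ij}.$$
4. Repeat $\tau$ times, simultaneously at all nodes and levels:
$$z_i^\ell\leftarrow z_i^\ell+\sum_{j:\,\ell_{ij}=\ell}\frac{y_{ij}}{m_i^\ell}\,(z_j^\ell-z_i^\ell).$$
5. For each $j\in N(i)$, with $\ell=\ell_{ij}$, double $y_{ij}$ if $|z_i^\ell-z_j^\ell|>1$.

Output row $i$ of $\mathbf K=\rho^{-1}\sum_{k=1}^\rho\mathbf K_k$.

---

Both ends of an edge make the same decision in step 5, so the weights remain symmetric.

*Theorem 1 (Properties of Algorithm 1):* On every connected graph and for every positive $\pi$, Algorithm 1 takes $\rho(\tau+2)=O(\log^2n)$ rounds. In each round it sends one real number in each direction of each edge. With probability at least $1-1/n$, its output $\mathbf K$ is $64\tau$-universal. The relay chain of $\mathbf K$ is always $\pi$-reversible, and on this event it is $O(\log n)$-universal. □

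We need two lemmas. The first says that walks started at the ends of a typical edge have nearly the same law after $O(\log n)$ steps, however slowly the chain mixes. It is a finite-state form of the entropy argument in [13, Sec. 2], and we include the proof.

*Lemma 3:* Let $\mathbf W$ be a transition matrix on at most $n$ states, with stationary distribution $\mu$ and $W_{ii}\ge1/2$ for all $i$. For $t\ge1$,

$$\sum_{i,j}\mu_iW_{ij}\,\|W^t(i,\cdot)-W^t(j,\cdot)\|_1\le\sqrt{\frac{2\ln n}{t}}.\qquad\square$$

*Proof:* Run the chain in stationarity and put $h_s=H(X_s\mid X_0)$. The Markov property gives $h_{s+1}-h_s=I(X_1;X_{s+1}\mid X_0)$. By data processing, these increments are nonincreasing in $s$. Since $h_0=0$ and $h_{t+1}\le\ln n$,

$$\sum_{i,j}\mu_iW_{ij}\,\mathrm{KL}\big(W^t(j,\cdot)\,\|\,W^{t+1}(i,\cdot)\big)=I(X_1;X_{t+1}\mid X_0)\le\frac{\ln n}{t}.$$

Let $\epsilon_{ij}=\|W^t(j,\cdot)-W^{t+1}(i,\cdot)\|_1$. The inequalities of Pinsker and Jensen give $\sum_{i,j}\mu_iW_{ij}\epsilon_{ij}\le\sqrt{2\ln n/t}$. Finally, as $1-W_{ii}\le W_{ii}$,

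$$\sum_{j\ne i}W_{ij}\|W^t(i,\cdot)-W^t(j,\cdot)\|_1\le\sum_{j\ne i}W_{ij}(\epsilon_{ij}+\epsilon_{ii})\le\sum_jW_{ij}\epsilon_{ij}.\qquad\blacksquare$$

Now fix a phase $k$ and the weights $y$ at its start. Let $\mathcal E_\ell$ be the set of edges of level $\ell$, and $\mathcal N_\ell$ the set of their endpoints. Step 4 applies the transition matrix $\mathbf W_\ell$ on $\mathcal N_\ell$ that has $W_\ell(i,j)=y_{ij}/m_i^\ell$ for $(i,j)\in\mathcal E_\ell$ and the remaining mass on the diagonal. This matrix is reversible with respect to $m^\ell$, and its diagonal entries are at least $1/2$.

For $e=(i,j)\in\mathcal E_\ell$, define

$$\delta_e=\|W_\ell^\tau(i,\cdot)-W_\ell^\tau(j,\cdot)\|_1 .$$

We say that $e$ is *served* in this phase if $\delta_e\le1$.

*Lemma 4:* In every phase $k$:

(a) $\sum_ey_e\delta_e\le\frac18\sum_ey_e$;

(b) $\sum_{e\text{ served}}q_e(\nabla_ef)^2\le32\tau\,\mathcal D_{\mathbf K_k}(f)$ for all $\mathbf Q\in\Omega_\pi$ and all $f$. □

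*Proof:* (a) A node $i$ belongs to $\mathcal N_\ell$ only if $\ell\le\ell_i$. Summing a geometric series,

$$\sum_{\ell:\,i\in\mathcal N_\ell}m_i^\ell\le2^{\ell_i+1}\pi_i+2Y_i\le4Y_i .$$

Apply Lemma 3 to $\mathbf W_\ell$, with $\mu$ proportional to $m^\ell$. Since $\sqrt{2\ln n/\tau}\le1/32$,

$$2\sum_{e\in\mathcal E_\ell}y_e\delta_e\le\frac1{32}\sum_{i\in\mathcal N_\ell}m_i^\ell .$$

Sum over $\ell$ and use $\sum_iY_i=2\sum_ey_e$.

(b) Fix $\ell$, and put $g_i=\sum_vW_\ell^\tau(i,v)(f_i-f_v)^2$ for $i\in\mathcal N_\ell$. For a served edge $e=(i,j)\in\mathcal E_\ell$, the numbers $o_v=\min\{W_\ell^\tau(i,v),W_\ell^\tau(j,v)\}$ sum to $1-\delta_e/2\ge1/2$. Multiply the inequality

$$(f_i-f_j)^2\le2(f_i-f_v)^2+2(f_j-f_v)^2$$

by $o_v$ and sum over $v$. This gives $(\nabla_ef)^2\le4(g_i+g_j)$. By (1) and $m_i^\ell\ge2^\ell\pi_i$,

$$\sum_{e\in\mathcal E_\ell\text{ served}}q_e(\nabla_ef)^2\le4\sum_{i\in\mathcal N_\ell}\pi_ig_i\le4\cdot2^{-\ell}\sum_{i\in\mathcal N_\ell}m_i^\ell g_i. \tag{4}$$

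The eigenvalues of $\mathbf W_\ell$ lie in $[0,1]$, where $1-\lambda^\tau\le\tau(1-\lambda)$. Therefore

$$\sum_im_i^\ell g_i=2\langle f,(\mathbf I-\mathbf W_\ell^\tau)f\rangle_{m^\ell}\le2\tau\langle f,(\mathbf I-\mathbf W_\ell)f\rangle_{m^\ell}=2\tau\sum_{e\in\mathcal E_\ell}y_e(\nabla_ef)^2. \tag{5}$$

Each $e=(i,j)\in\mathcal E_\ell$ has an endpoint, say $i$, with $\ell_i=\ell$. There $Y_i<2^{\ell+1}\pi_i$, so $2^{-\ell}y_e\le2\pi_iK_k(i,j)$. Combining this with (4) and (5), and summing over levels, gives

$$\sum_{e\text{ served}}q_e(\nabla_ef)^2\le16\tau\sum_{e=(i,j)}\big[\pi_iK_k(i,j)+\pi_jK_k(j,i)\big](\nabla_ef)^2=32\tau\,\mathcal D_{\mathbf K_k}(f).\qquad\blacksquare$$

*Proof of Theorem 1:* Steps 2 and 5 take one round each, and step 4 takes $\tau$ rounds. Each edge has exactly one level, so it carries one number per direction per round.

We show that, with high probability, every edge is served in at least half of the phases. Condition on the history before a phase, which determines all $\delta_e$. A linear combination $\sum_va_vC_v$ of independent standard Cauchy variables is distributed as $\|a\|_1C$, with $C$ standard Cauchy. Hence $y_e$ is doubled with probability

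$$p_e=\mathbb P\{\delta_e|C|>1\}=\mathbb P\{|C|<\delta_e\},$$

where we used that $1/C$ has the same law as $C$. The variable $|C|$ has median $1$ and density at most $2/3$. Thus $p_e\le\frac23\delta_e$ always, and $p_e\ge\frac12$ if $e$ is not served.

By the first bound and Lemma 4(a), each phase multiplies the expected total weight by at most $13/12$. The final weights therefore satisfy

$$\mathbb E\Big\{\sum_ey_e\Big\}\le|\mathcal E|\,(13/12)^\rho. \tag{6}$$

Let $U_e$ count the phases so far in which $e$ was not served. In such a phase, $1/y_e$ is multiplied in conditional expectation by $1-p_e/2\le3/4$. In any other phase it does not increase. So $(4/3)^{U_e}/y_e$ is a supermartingale, and at the end

$$\mathbb E\Big\{\sum_e(4/3)^{U_e}/y_e\Big\}\le|\mathcal E|. \tag{7}$$

Cauchy-Schwarz, applied to (6) and (7), gives $\mathbb E\{\sum_e(4/3)^{U_e/2}\}\le|\mathcal E|(13/12)^{\rho/2}$. By Markov's inequality and $\ln(192/169)>0.12$,

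$$\mathbb P\Big\{\max_eU_e>\frac\rho2\Big\}\le|\mathcal E|\Big(\frac{169}{192}\Big)^{\rho/4}\le n^2e^{-0.03\rho}\le\frac1n .$$

Outside this event, summing Lemma 4(b) over the phases gives, for all $\mathbf Q$ and $f$ simultaneously,

$$\frac\rho2\,\mathcal D_{\mathbf Q}(f)\le32\tau\sum_{k=1}^\rho\mathcal D_{\mathbf K_k}(f)=32\tau\rho\,\mathcal D_{\mathbf K}(f).$$

So $\mathbf K$ is $64\tau$-universal, and Lemma 2 gives the claims about the relay chain. The argument for $\mathbf K$ never used $\sum_i\pi_i=1$, and the chain in (3) is unchanged when $\pi$ is rescaled. An unnormalized target therefore suffices. ■

*Remark 1:* For estimation, importance weights can replace the relay. Let $\mathbf K$ be a one-hop $\alpha$-universal kernel. The one-hop walk with conductances $(\pi_iK_{ij}+\pi_jK_{ji})/2$ has stationary distribution $\nu$ from (3), and its Dirichlet form with respect to $\nu$ is $\mathcal D_{\mathbf K}$. Put $\omega=\pi/\nu\le2$. The central limit variance of $\sum_s\omega(X_s)f(X_s)/\sum_s\omega(X_s)$ is the asymptotic variance of $\omega\bar f$. Since $\langle\omega\bar f,g\rangle_\nu=\langle\bar f,g\rangle_\pi$, formula (2) bounds it by $\alpha[\sigma^2(\mathbf Q,f)+\mathrm{Var}_\pi(f)]$ for every irreducible $\mathbf Q\in\Omega_\pi$. □

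*Remark 2:* More hops reduce the factor proportionally. Let $\mathbf P$ be a $\beta$-universal relay chain. Split $f=f'+f''$, where $f'$ is the projection on the eigenvectors with $1-\lambda\le1/k$. By (1), $\mathcal D_{\mathbf Q}(f)\le2\beta\mathcal D_{\mathbf P}(f')+4\langle f'',f''\rangle_\pi$. Since $1-\lambda^k\ge\frac12\min\{k(1-\lambda),1\}$ on $[0,1]$, the chain $\mathbf P^k$ is $(4\beta/k+8)$-universal. So for every $h\ge2$ there is an $O(1+(\log n)/h)$-universal $h$-hop $\pi$-reversible chain. □

### C. The Exact Constant

The large constant in Theorem 1 is not intrinsic.

*Theorem 2:* Every connected graph with a positive target has a $\log_2n$-universal one-hop kernel. Its relay chain is $(2\log_2n+4\sqrt{\log_2n}+4)$-universal. □

As for the FMMC [5], [9], duality leads to a problem about Euclidean embeddings of the graph. Related questions about point sets with large matchings in many directions arise for locally decodable codes [19]. We use the following identity of Guo, Shamai and Verdú [20].

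Let $V$ be a random index of finitely many distinct points $x_v\in\mathbb R^n$. Let $Z_s=\sqrt s\,x_V+\xi$, where $\xi$ is an independent standard Gaussian vector. Then $\frac{d}{ds}I(V;Z_s)=\frac12\mathbb E\|x_V-\mathbb E\{x_V\mid Z_s\}\|^2$. As $I(V;Z_s)$ increases from $0$ to $H(V)$,

$$\int_0^\infty\mathbb E\|x_V-\mathbb E\{x_V\mid Z_s\}\|^2\,ds=2H(V). \tag{8}$$

For symmetric matrices we write $\langle\mathbf X,\mathbf M\rangle=\mathrm{tr}(\mathbf X\mathbf M)$.

*Lemma 5:* Let $\mathbf X$ be the Gram matrix of linearly independent vectors $x_1,\dots,x_n$. For each nonempty $S\subseteq\mathcal N$ there is a symmetric matrix $\mathbf M_S$ with $\langle\mathbf X,\mathbf M_S\rangle\le\frac12\pi(S)\log_2n$ such that, for all $f$ and all $\mathbf Q\in\Omega_\pi$,

$$f^\top\mathbf M_Sf\ge\sum_{e=(i,j):\ i,j\in S}\frac{q_e(\nabla_ef)^2}{\|x_i-x_j\|^2}.\qquad\square$$

*Proof:* Draw $V$ from $\pi$ conditioned on $S$, let $\mathbf 1_V$ be its indicator vector, and set

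$$\mathbf M_S=\frac{\pi(S)}{4\ln2}\int_0^\infty\mathbb E\{\mathrm{Cov}(\mathbf 1_V\mid Z_s)\}\,ds .$$

The inner product of the integrand with $\mathbf X$ is the integrand in (8). Since $\mathbf X$ is positive definite, the integral converges, and

$$\langle\mathbf X,\mathbf M_S\rangle=\frac{\pi(S)H(V)}{2\ln2}\le\frac12\pi(S)\log_2n .$$

Fix $\mathbf Q$, and generate side information $F$, with $(V,F)$ independent of $\xi$, as follows. Given $V=i$, let $F=e$ with probability $q_e/\pi_i$ for each edge $e\ni i$ inside $S$, and let $F=\emptyset$ otherwise. This is well defined by (1). Then $\mathbb P\{F=e\}=2q_e/\pi(S)$, and given $F=e=(i,j)$, the index $V$ is uniform on $\{i,j\}$.

For any distribution of $V$ on $\{i,j\}$,

$$\mathrm{Var}(f_V)=\frac{(\nabla_ef)^2}{\|x_i-x_j\|^2}\,\mathbb E\|x_V-\mathbb E\{x_V\}\|^2 .$$

Apply this to the law of $V$ given $Z_s$ and $F=e$, and then use (8) conditionally on $F=e$, where the entropy is $\ln2$. Additional conditioning can only reduce the expected variance, so

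$$\int_0^\infty\mathbb E\{\mathrm{Var}(f_V\mid Z_s)\}\,ds\ge\int_0^\infty\mathbb E\{\mathrm{Var}(f_V\mid Z_s,F)\}\,ds\ge\sum_{e\subseteq S}\frac{2q_e}{\pi(S)}\cdot\frac{2\ln2\,(\nabla_ef)^2}{\|x_i-x_j\|^2}.$$

Multiplying by $\pi(S)/(4\ln2)$ completes the proof. ■

*Proof of Theorem 2:* Put $\alpha=\log_2n$, and let $\mathbf L_{\mathbf K}$ be the symmetric matrix of the form $\mathcal D_{\mathbf K}$. Let $\mathcal M$ be the set of symmetric $\mathbf M$ with $f^\top\mathbf Mf\ge\mathcal D_{\mathbf Q}(f)$ for all $f$ and all $\mathbf Q\in\Omega_\pi$. This set is closed and convex, and it is nonempty by (1). We must show that it meets the compact convex set $\{\alpha\mathbf L_{\mathbf K}:\mathbf K\text{ a one-hop kernel}\}$.

Suppose it does not. Then there are a symmetric $\mathbf X$ and $\eta>0$ with

$$\langle\mathbf X,\mathbf M\rangle\ge\alpha\max_{\mathbf K}\langle\mathbf X,\mathbf L_{\mathbf K}\rangle+\eta\qquad\text{for all }\mathbf M\in\mathcal M. \tag{9}$$

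The set $\mathcal M$ is closed under adding positive semidefinite matrices, so $\mathbf X$ is positive semidefinite. Adding $\epsilon\mathbf I$ to $\mathbf X$ does not decrease the left side of (9), and increases the right side by at most $\alpha\epsilon$. After halving $\eta$, we may thus assume that $\mathbf X$ is the Gram matrix of linearly independent vectors $x_i$.

Let $u_i=\max_{j\in N(i)}\|x_i-x_j\|^2$. Maximizing row by row gives

$$\max_{\mathbf K}\langle\mathbf X,\mathbf L_{\mathbf K}\rangle=\max_{\mathbf K}\frac12\sum_{i,j}\pi_iK_{ij}\|x_i-x_j\|^2=\frac12\sum_i\pi_iu_i .$$

Put $S(\theta)=\{i:u_i\ge\theta\}$ and $\mathbf M=\int_0^\infty\mathbf M_{S(\theta)}\,d\theta$, with $\mathbf M_\emptyset=0$. An edge $(i,j)$ lies inside $S(\theta)$ for all $\theta\le\|x_i-x_j\|^2$. Lemma 5 therefore shows that $\mathbf M\in\mathcal M$. It also gives

$$\langle\mathbf X,\mathbf M\rangle\le\frac\alpha2\int_0^\infty\pi(S(\theta))\,d\theta=\frac\alpha2\sum_i\pi_iu_i ,$$

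which contradicts (9). The claim about the relay chain follows from Lemma 2. ■

## V. Worst-Case Evaluation

We now show that the logarithmic factor, the second hop and a nearly logarithmic number of rounds are all necessary. Throughout this section the target is uniform, so reversible kernels are symmetric.

*Theorem 3:* (a) On the hypercube with $n=2^d$ nodes, every $\alpha$-universal $h$-hop kernel has $\alpha\ge\max\{1,(\log_2n)/h\}$.

(b) On the star with $n$ nodes, every $\alpha$-universal $\mathbf P\in\Omega_\pi$ has $\alpha\ge n-1$. □

*Proof:* (a) Let $f^{(k)}\in\{0,1\}$ be the $k$th coordinate. The chain that always flips this coordinate has $\mathcal D_{\mathbf Q}(f^{(k)})=1/2$. An $h$-hop move changes at most $\min\{h,d\}$ coordinates. Hence

$$\frac d2\le\alpha\sum_k\mathcal D_{\mathbf K}(f^{(k)})\le\frac{\alpha\min\{h,d\}}2 .$$

(b) Let $c$ be the center. Some leaf $j$ has $P_{cj}\le1/(n-1)$. Take $f$ to be the indicator of $j$, and let $\mathbf Q$ swap $c$ and $j$. Then $\mathcal D_{\mathbf Q}(f)=1/n$ and $\mathcal D_{\mathbf P}(f)=P_{cj}/n$. ■

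So the one-hop constant in Theorem 2 is exact, and the factors in Theorem 1 and Remark 2 have the optimal order.

The obstacles persist for local algorithms even if only the spectral gap matters. Let $\gamma^*(G)=\max_{\mathbf Q\in\Omega_\pi}\gamma(\mathbf Q)$. We allow randomized algorithms with unique identifiers and unbounded messages, in which node $i$ outputs row $i$ of a symmetric kernel $\mathbf P$ after $r$ rounds. For given $n$, this row depends only on the identifiers, neighbor lists and random bits of the nodes within distance $r$ of $i$. Part (b) below adapts the high-girth argument used for distributed spanners [21].

*Theorem 4:* There is an absolute constant $C$ such that the following hold for every $r\ge1$.

(a) Let $n\ge4(r+1)$. For every $r$-round algorithm with one-hop outputs, there is a connected $n$-node graph $G$ on which $\gamma(\mathbf P)\le C(r^2/n)\,\gamma^*(G)$ with probability at least $1/2$.

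(b) For each $d\ge3$ there is an $n$ with $2^r\le n\le4d^{2r+7}$ and the following property. For every $r$-round algorithm with two-hop outputs, there is a connected $n$-node graph $G$ on which $\gamma(\mathbf P)\le C\gamma^*(G)/d$ with probability at least $1/2$. □

*Proof:* Regard a symmetric kernel $\mathbf Q$ as an electrical network with conductances $Q_{ij}$. The energy of $f$ is then $n\mathcal D_{\mathbf Q}(f)$. In any connected subnetwork, $(f_i-f_j)^2$ is at most the effective resistance between $i$ and $j$ times the energy in that subnetwork.

(a) Put $L=r+1$ and $k=\lfloor n/(2L)\rfloor\ge2$. Attach $k$ paths of $L$ nodes each, called legs, to a center $c$. Form $G_p$ by making the last node of leg $p$, together with all unused nodes, into a clique, of size $N$ say.

The row of $c$ has the same law in all the graphs $G_p$. So for some $p$, its entry toward leg $p$ has mean at most $1/k$, and is at most $2/k$ with probability at least $1/2$. Let $f$ be the indicator of leg $p$ and the clique. The complement of this set has between $n/8$ and $n/2$ nodes, so $\mathrm{Var}_\pi(f)\ge7/64$. On the event above,

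$$\gamma(\mathbf P)\le\frac{\mathcal D_{\mathbf P}(f)}{\mathrm{Var}_\pi(f)}=O\Big(\frac1{nk}\Big)=O\Big(\frac L{n^2}\Big).$$

Define $\mathbf Q$ by putting $1/(2k)$ on the edges from $c$ to the other legs, $1/(2N)$ on the clique edges, and $1/2$ on all remaining edges. Unused probability goes on the diagonal. Each ordinary leg has $L$ nodes, all within resistance $2k+2L$ of $c$. The branch containing the clique has at most $n$ nodes, all within resistance $2L+4$ of $c$. The branches are edge-disjoint, so

$$\mathrm{Var}_\pi(g)\le\frac1n\sum_i(g_i-g_c)^2\le\max\{L(2k+2L),\,n(2L+4)\}\,\mathcal D_{\mathbf Q}(g)$$

for all $g$. Thus $\gamma^*(G_p)=\Omega(1/(nL))$, which proves (a).

(b) By Erdős and Sachs [22], there is a connected $d$-regular graph $\Gamma$ with girth at least $2r+7$ and $n\le4d^{2r+7}$ nodes. For each edge $e=(a,b)$, the nodes within distance $r+2$ of $\{a,b\}$ induce a tree. It consists of $e$ and two complete $(d-1)$-ary trees of depth $r+2$. In particular, $n\ge2^r$.

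Form $G_e$ on the same nodes as follows. Keep this tree and delete all other edges. Divide the remaining nodes as evenly as possible between the two sides of $e$. On each side, join the leaves and the added nodes into a clique.

Let $x_e$ be the sum of $P_{ij}$ over the ordered pairs joined by a path of length at most two through $e$. It depends only on the rows of nodes within distance one of $\{a,b\}$, so it has the same law in $\Gamma$ and in $G_e$. In $\Gamma$, each pair is counted for at most two edges, so $\sum_ex_e\le2n$. There are $nd/2$ edges, so some $e$ has $\mathbb E\{x_e\}\le4/d$. Then $x_e\le8/d$ with probability at least $1/2$.

In $G_e$, the indicator of one side has Dirichlet form $x_e/(2n)$ and variance at least $2/9$. Hence $\gamma(\mathbf P)\le18/(nd)$ with probability at least $1/2$.

Define $\mathbf Q$ on $G_e$ by putting $1/2$ on $e$, $1/(2d)$ on the other tree edges, and $1/(2N)$ on the edges of a clique of size $N$. From any node, send a unit flow evenly down the tree until it is in the clique, and then spread it uniformly over that clique. Its energy is at most

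$$2d\sum_{j\ge1}(d-1)^{-j}+2\le8 .$$

Subtracting two such flows shows that nodes on the same side are within resistance $32$. Any two nodes are therefore within resistance $66$. This gives $\mathrm{Var}_\pi(g)\le33n\,\mathcal D_{\mathbf Q}(g)$ for all $g$, so $\gamma^*(G_e)\ge1/(33n)$. ■

By (a), a one-hop chain within a factor $(\log n)^c$ of the optimal gap requires $\Omega(\sqrt n/(\log n)^{c/2})$ rounds. In (b), take $d=\lceil r^{c+1}\rceil$ and let $r\to\infty$. Then $\log n/\log\log n=O(r)$ and $(\log n)^c=o(d)$. So with two hops, this factor cannot be reached in $o(\log n/\log\log n)$ rounds.

*Remark 3:* With unbounded messages and local computation, the last bound is tight up to the factor $\log\log n$. The random partition of Miller, Peng and Xu [23] keeps each edge inside a cluster with probability at least $1/2$. With high probability it takes $O(\log n)$ rounds and has connected clusters of radius $O(\log n)$. Draw $O(\log n)$ such partitions in parallel, apply Theorem 2 in each cluster, and average the kernels. With high probability every edge is uncut in at least a quarter of the partitions, and the average is then $4\log_2n$-universal. This works for every target. □

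## VI. Conclusion

With one relay per transition, a single reversible chain can keep the exact target distribution and come within $O(\log n)$ of every one-hop reversible chain in all the metrics of Lemma 1. The nodes can find it in $O(\log^2n)$ rounds by averaging random values and doubling edge weights. Neither the relay nor the logarithm can be removed in general. Two questions remain open: whether an algorithm with short messages can approach the constant of Theorem 2, and whether it can do so in $O(\log n)$ rounds.
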